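\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Limits of Fixed-Parameter Algorithms for Weighted Throughput\\ with an Active-Time Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider preemptive jobs with integer time windows, processing times and weights.
At most $K$ time slots may be activated, each slot can process $m$ jobs, and the total weight of the completed jobs is to be maximized.
Albers and van der Heijden showed that this problem is fixed-parameter tractable in $K$ and $m$ when the windows are laminar.
Their running time is quadratic in $B=\binom{K+m}{m}$, up to polynomial factors, and they asked whether fewer parameters suffice.
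We study how far this result can be improved.
Neither parameter can be dropped: the laminar problem is W[1]-hard in $K$ alone and in $m$ alone.
For numbers given in unary, we reduce the dependence from $B^2$ to $B$, and we prove that $B^{1-\varepsilon}$ is impossible under the Strong Exponential Time Hypothesis.
For general windows, the problem is W[1]-hard in $K$ and $m$ together.
It becomes fixed-parameter tractable in $K$ and $m$ as soon as the deadlines, listed in order of release time, avoid one fixed permutation pattern.
This gives a dichotomy for the families of windows that are defined by forbidden patterns.
\end{abstract}

\section{Introduction}
A machine that serves several jobs at once often costs the same to run whether it is lightly or fully loaded.
The active-time model of Chang, Gabow and Khuller \cite{CGK} therefore charges only for the time slots in which the machine is switched on.
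If the number of such slots is limited, the scheduler has to decide both when to run the machine and which jobs to accept.
The number of slots and the capacity of a slot are then natural parameters.
We ask how the running time of an exact algorithm must depend on them.

The problem is defined as follows.
An instance has $n$ jobs, a \emph{budget} $K\ge1$ and a \emph{capacity} $m\ge1$.
Job $j$ has a window $W_j=[r_j,d_j]$ of integer time slots, an integer processing time $p_j\ge1$ and an integer weight $w_j\ge0$.
A schedule chooses a set of jobs to \emph{complete} and assigns each of them to $p_j$ distinct slots of its window.
The set $A(t)$ of jobs assigned to slot $t$ may have at most $m$ elements.
Slot $t$ is \emph{active} if $A(t)\ne\emptyset$, and at most $K$ slots may be active.
We maximize the \emph{weighted throughput}, which is the total weight of the completed jobs.
The windows are \emph{laminar} if any two are nested or disjoint, and \emph{proper} if none is a strict subset of another.
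Throughout, we write
\[
B=\binom{K+m}{m},\qquad L=n+K+m+\max_j w_j .
\]
Thus a factor $L^{O(1)}$ is polynomial when the numbers are given in unary.
Arithmetic on input numbers counts as one step, and logarithms are binary.

Most earlier work concerns the minimization problem, in which all jobs must be completed with as few active slots as possible.
It has a $2$-approximation \cite{CKM} and is NP-hard \cite{SP}.
For laminar windows, Cao et al.\ \cite{Cao} proved NP-hardness and gave a $9/5$-approximation.

Albers and van der Heijden \cite{AH} began the study of weighted throughput with arbitrary processing times.
For unbounded capacity, they proved NP-hardness and gave an $\Omega(1/\log K)$-approximation.
For proper windows, they gave an exact $(nK)^{O(m)}$-time algorithm.
For laminar windows, they gave a dynamic program over capacity profiles that is fixed-parameter tractable (FPT) in $K$ and $m$.
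Its table operations take $O(nK^2B^2)$ time.
They asked whether there are fixed-parameter algorithms for smaller sets of parameters.
Their laminar algorithm could thus be improved in three ways: by allowing more windows, by dropping a parameter, or by lowering the dependence on $B$.
We give lower bounds for all three.

\subsection{Related work}
We know of no published lower bound for this problem in terms of $K$ or $m$.
The following results are the closest ones, and we use ideas from several of them.

\subsubsection{Hardness of active-time scheduling}
The reduction of Cao et al.\ \cite{Cao} encodes vectors by the idle capacity of blocks of slots, and tests their sum with jobs that span all blocks.
Both the budget and the capacity grow with the input.
Our laminar reduction has a similar layout, but its spanning jobs test whether different blocks encode \emph{equal} vectors.
The reduction in \cite{AH} forces one active slot per block and uses jobs that need every active slot between two blocks.
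We use both devices in Section~\ref{sec:general}.
Zhou et al.\ \cite{Zhou} recently proved that partial interval multicover is NP-complete for unit intervals.
This problem is closely related to the case of proper windows and unbounded capacity.

\subsubsection{Parameterized throughput maximization}
Mnich and van Bevern \cite{MB} survey parameterized scheduling.
Heeger and Molter \cite{HM} showed that non-preemptive throughput maximization with equal processing times is W[2]-hard in the number of machines.
That model has no active-time budget.

\subsubsection{Pattern avoidance}
Guillemot and Marx \cite{GM} used the Marcus--Tardos theorem \cite{MT} to decompose pattern-avoiding permutations, and ran a dynamic program over connected pieces of the decomposition.
This method led to the notion of twin-width \cite{BKTW}.
The algorithm in Section~\ref{sec:pattern} is an application of their method.
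Berendsohn, Kozma and Opler \cite{BKO} study other optimization problems on pattern-avoiding input.

\subsection{Our contributions}
We use two standard hypotheses \cite{IP,IPZ}.
The Exponential Time Hypothesis (ETH), combined with the sparsification lemma, gives an $\eta>0$ such that 3-SAT with $N$ clauses cannot be decided in $O(2^{\eta N})$ time.
The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be decided in $O(2^{(1-\varepsilon)N})$ time.
The table lists our main results.
All lower bounds hold for unary input, and $f$ denotes a computable function.

\begin{center}
\begin{tabular}{llll}
\hline
Interval family & Parameters & Result & Theorem\\
\hline
General & $K$ and $m$ & W[1]-hard; no $f(K,m)\,L^{o(m)}$ time under ETH & \ref{thm:general}\\
Avoiding a fixed pattern & $K$ and $m$ & exact in $f(K,m)\,n^{O(1)}$ time & \ref{thm:pattern}\\
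Laminar & $K$ alone & W[1]-hard & \ref{thm:w1}\\
 & $m$ alone & W[1]-hard; no $f(m)\,L^{o(m)}$ time under ETH & \ref{thm:w1}\\
 & $K$ and $m$ & no $B^{1-\varepsilon}L^{O(1)}$ time under SETH & \ref{thm:seth}\\
 & & exact in $B\cdot L^{O(1)}$ time & \ref{thm:alg}\\
\hline
\end{tabular}
\end{center}

The first two rows give a dichotomy.
Unless $\mathrm{FPT}=\mathrm{W[1]}$, a family of windows defined by forbidden patterns is tractable in $K$ and $m$ exactly when at least one pattern is forbidden.
The tractable side covers laminar windows, proper windows, and unions of a bounded number of such families.

The next two rows answer the question of \cite{AH} for laminar windows.
The last two rows show that, under SETH and for unary input, the optimal exponent of $B$ is exactly $1$.
The instances behind this bound have $K$ much larger than $m$.
Under ETH we also show that a fixed power of $B$ is necessary for every balance between $K$ and $m$, provided that both exceed a constant (Theorem~\ref{thm:eth}).

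All laminar lower bounds come from one reduction.
If jobs of processing time $p$ have weight $p^2$, then the best way to fill a set of slots is worth a quadratic form in their capacity profile.
We use this form to test equality.
It lets us store the values of a constraint satisfaction problem in the budget, in the capacity, or in any mixture of the two.

Section~\ref{sec:general} proves the hardness of general intervals, and Section~\ref{sec:pattern} gives the algorithm for pattern-avoiding intervals.
Section~\ref{sec:laminar} contains the lower bounds and the matching algorithm for laminar intervals.

\section{General intervals with parameterized \texorpdfstring{$K$ and $m$}{K and m}}\label{sec:general}
We reduce from \textsc{Clique}, which asks whether a simple graph $G=(V,E)$ on $N$ vertices has $k$ pairwise adjacent vertices.
This problem is W[1]-hard in $k$, and under ETH it has no $f(k)N^{o(k)}$-time algorithm \cite{CHKX,Book}.
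We always assume $2\le k\le N$ and $E\ne\emptyset$.

A window can only enforce inequalities between its endpoints and the active slots.
To obtain equalities, we give shorter windows a larger weight and arrange the jobs in chains along which these bonuses cancel.

\begin{theorem}\label{thm:general}
Weighted throughput maximization on general intervals is W[1]-hard parameterized by $K+m$, even for unary input.
Under ETH, it cannot be solved in $f(K,m)\,L^{o(m)}$ time.
\end{theorem}
\begin{proof}
\emph{Slots.}
The time line is a sequence of blocks of three kinds.
\begin{itemize}
\item A \emph{vertex block} for an index $i\in\{1,\dots,k\}$ has one slot $t$ for each $u\in V$, with label $t[i]=u$.
\item An \emph{edge block} for indices $i<j$ has one slot $t$ for each ordered pair $(u,u')$ of adjacent vertices, with labels $t[i]=u$ and $t[j]=u'$.
\item A \emph{spacer} has one slot and no labels.
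\end{itemize}
Start with a vertex block for each of $1,\dots,k$.
For each pair $i<j$ in turn, append the edge block for $i,j$, a new vertex block for $i$, and a new vertex block for $j$.
Finally, put a spacer at both ends and between any two consecutive blocks.
Call the resulting blocks $I_1,\dots,I_K$ and number their slots $1,\dots,T$.
The budget is the number $K=O(k^2)$ of blocks, and the capacity is $m=k+3$.

A \emph{link} is a triple $(i,\alpha,\beta)$ with $\alpha<\beta$ such that $I_\alpha$ and $I_\beta$ are consecutive among the blocks that carry labels for $i$.
It \emph{covers} the blocks $I_\alpha,\dots,I_\beta$.
The links of index $i$ form a chain that alternates between vertex blocks and edge blocks, and that starts and ends in vertex blocks.
Let $\lambda_\gamma$ be the number of links that cover $I_\gamma$.
Chain $i$ contributes at most two to $\lambda_\gamma$ if $I_\gamma$ carries labels for $i$, and at most one otherwise.
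Hence $\lambda_\gamma\le k+2<m$.

\emph{Jobs.}
Let $\Lambda=KmT+1$.
For each link $(i,\alpha,\beta)$ and all slots $s\in I_\alpha$ and $t\in I_\beta$ with $s[i]=t[i]$, create a \emph{link job}.
It has window $[s,t]$, processing time $p=\beta-\alpha+1$, and weight $\Lambda p$ plus a \emph{bonus}.
The bonus is $s-t$, except that the term $s$ is omitted for the first link of a chain and the term $-t$ is omitted for the last link.
For each block $I_\gamma$, create $m-\lambda_\gamma\ge1$ \emph{guards} with window $I_\gamma$ and processing time $1$.
The weight of a guard is one more than the total weight of all link jobs.
All numbers are polynomial in $N$.
Let $Z$ be the total weight of the guards plus $\Lambda\sum_\gamma\lambda_\gamma$.
We claim that there is a schedule of weight at least $Z$ if and only if $G$ has a $k$-clique.

\emph{From a clique to a schedule.}
Let $u_1,\dots,u_k$ be a clique.
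In each block $I_\gamma$, activate the slot $t_\gamma$ whose labels agree with these vertices.
Complete all guards, and for each link $(i,\alpha,\beta)$ complete its job with window $[t_\alpha,t_\beta]$.
Every active slot processes exactly $m$ jobs.
The processing times of the chosen link jobs add up to $\sum_\gamma\lambda_\gamma$, and their bonuses cancel along each chain.
The weight is therefore $Z$.

\emph{From a schedule to a clique.}
A schedule of weight at least $Z$ completes all guards.
So each block $I_\gamma$ has exactly one active slot $t_\gamma$, and this slot has room for $\lambda_\gamma$ link jobs.
A completed job of link $(i,\alpha,\beta)$ must use all of $t_\alpha,\dots,t_\beta$.
Its window $[s,t]$ therefore satisfies
\begin{equation}\label{eq:window}
s\le t_\alpha\qquad\text{and}\qquad t\ge t_\beta .
\end{equation}
At most $Km$ link jobs are completed, so their total bonus is less than $\Lambda$.
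To reach $Z$, their processing times must add up to $\sum_\gamma\lambda_\gamma$, and their total bonus must be nonnegative.
In particular, every active slot is full.
If $x_e$ is the number of completed jobs of link $e$, this means that
\begin{equation}\label{eq:load}
\sum_{e\text{ covers }I_\gamma}(x_e-1)=0\qquad\text{for all }\gamma .
\end{equation}

Every link $e$ has a vertex block at one of its ends.
Suppose that this is its left end $I_\alpha$.
No other link starts in $I_\alpha$, and no link ends in the spacer $I_{\alpha-1}$.
Subtracting \eqref{eq:load} for $\alpha-1$ from \eqref{eq:load} for $\alpha$ gives $x_e=1$.
If the vertex block is the right end, we use the spacer after it in the same way.
So exactly one job of each link is completed.

Replacing every $s$ by $t_\alpha$ and every $t$ by $t_\beta$ would make the total bonus zero.
By \eqref{eq:window}, this replacement does not decrease any term.
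Since the total bonus is nonnegative, it does not change any term.
Thus, for every link $(i,\alpha,\beta)$ that is neither first nor last in its chain, the completed job has window exactly $[t_\alpha,t_\beta]$.
It follows that $t_\alpha[i]=t_\beta[i]$.
These links connect all edge blocks that carry labels for $i$, so the active slots of these blocks have a common label $u_i$.
The active slot of the edge block for $i,j$ shows that $u_i$ and $u_j$ are adjacent.
Hence $u_1,\dots,u_k$ is a clique.

Both statements of the theorem follow, since $K$ depends only on $k$, $m=k+3$ and $L=N^{O(1)}$.
\end{proof}

\section{An FPT algorithm for pattern-avoiding intervals}\label{sec:pattern}
We next show that the hardness disappears when any one relative order of release times and deadlines is forbidden.

\begin{definition}[Pattern]
Let $\pi$ be a permutation of $\{1,\dots,q\}$.
A set of jobs \emph{contains} $\pi$ if it has jobs $j_1,\dots,j_q$ with $r_{j_1}<\dots<r_{j_q}$ such that $d_{j_a}<d_{j_b}$ whenever $\pi(a)<\pi(b)$.
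Otherwise it \emph{avoids} $\pi$.
\end{definition}

Proper windows avoid $21$.
Laminar windows avoid $231$, because in this pattern the first two windows both contain the third and are not nested.
If $J_1$ avoids $\pi$ and $J_2$ avoids $\sigma$, then $J_1\cup J_2$ avoids the permutation obtained by replacing each entry of $\pi$ with a copy of $\sigma$.
Indeed, in an occurrence of that permutation, every copy of $\sigma$ would include a job of $J_1$, and these jobs would form $\pi$.
So a union of a bounded number of proper and laminar families also avoids a fixed pattern.

Fix $\pi$ and an instance that avoids it.
Discard the jobs with $p_j>K$.
The slots strictly between two consecutive window endpoints are interchangeable, so we keep at most $K$ of them, as in \cite{AH}.
Together with the endpoints, this leaves $O(nK)$ slots.

Create a \emph{slot point} for each remaining slot.
For each job, create a \emph{release point} and a \emph{deadline point}, which we call \emph{partners}.
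Order all points by time.
At equal times, release points come first, then the slot point, and then deadline points.
Ties between release points are broken lexicographically by $(d_j,j)$, and ties between deadline points by $(r_j,j)$.
A slot belongs to $W_j$ exactly when its point lies between the two points of $j$.

A \emph{division} is a partition of the points into sets of consecutive points, called \emph{parts}.
Its \emph{graph} has the parts as vertices, and two distinct parts are adjacent if some point in one has its partner in the other.
We use the theorem of Marcus and Tardos \cite{MT}.
For every permutation $\sigma$ there is an integer $c_\sigma\ge1$ with the following property.
Every $q\times q$ zero-one matrix with more than $c_\sigma q$ ones has a square submatrix with a one in each position $(a,\sigma(a))$.

\begin{lemma}\label{lem:divisions}
In time polynomial in $n$ and $K$, we can compute a sequence of divisions that starts with singletons, ends with one part, and merges two consecutive parts in each step.
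All of their graphs have maximum degree at most a constant $\Delta$ that depends only on $\pi$.
\end{lemma}
\begin{proof}
Let $\sigma$ arise from $\pi$ by replacing each entry with a decreasing pair.
We claim that the order of the deadline points, listed in the order of the release points, avoids $\sigma$.
By the tie-breaking rules, if the two points of job $j$ lie between the two points of job $i$, then $r_i<r_j$ and $d_j<d_i$.
In an occurrence of $\sigma$, the first jobs of the pairs would therefore have distinct release times and distinct deadlines.
They would form $\pi$, which proves the claim.

Consider a division with $q\ge2$ parts.
Form the matrix that has a one in position $(X,Y)$ if some job has its release point in $X$ and its deadline point in $Y$.
By the claim and the Marcus--Tardos theorem, it has at most $c_\sigma q$ ones.
So the degrees in the graph add up to at most $2c_\sigma q$.
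There are $\lfloor q/2\rfloor\ge q/3$ disjoint pairs of consecutive parts, and one of them has degree sum at most $6c_\sigma$.

We always merge a consecutive pair of minimum degree sum.
The new part has degree at most $6c_\sigma$, and no other degree increases.
Initially all degrees are at most one, so we can take $\Delta=6c_\sigma$.
\end{proof}

A \emph{selection} is a set of at most $s=2Km+K$ points that is closed under taking partners.
Its weight is the total weight of its jobs.
Its \emph{type} lists, from left to right, the kind of each point, the position of its partner in this list, and the processing time of its job.
For slot points only the kind is listed.
The number of types is bounded by a function of $K$ and $m$.

The type determines whether the selection has at most $K$ slots and whether all of its jobs can be completed in these slots.
We can test this by exhaustive search.
Since a schedule completes at most $Km$ jobs, it suffices to find a heaviest selection of each type.

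\begin{theorem}\label{thm:pattern}
For every fixed permutation $\pi$, weighted throughput maximization on instances that avoid $\pi$ can be solved exactly in $f(K,m)\,n^{O(1)}$ time.
\end{theorem}
\begin{proof}
A \emph{signature} for a division is a type together with an order-preserving assignment of its positions to parts, such that partners go to equal or adjacent parts.
Every selection has a signature.
A signature is \emph{connected} if the parts that it uses induce a connected subgraph.
We follow the sequence of Lemma~\ref{lem:divisions}.
For each connected signature of the current division, we store a heaviest selection with this signature, or record that there is none.

A connected set of at most $s$ parts is the vertex set of a walk with fewer than $2s$ steps.
Hence a division with $q$ parts has at most $q(\Delta+1)^{2s}$ such sets, and they can be enumerated.
The size of the table is therefore at most $n$ times a function of $K$ and $m$.
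For the first division, a signature names its points, and we fill the table directly.

The table also yields a heaviest selection for a signature that is not connected.
Split the signature according to the components of the subgraph induced by its parts.
Partners stay together, so each piece is a connected signature.
A selection with the whole signature splits into selections for the pieces.
Conversely, take any selection for each piece.
These selections use disjoint sets of parts, and the order of two points in different parts is determined by the parts.
Their union therefore has the whole signature.
So we can optimize each piece separately, with at most $s$ table lookups in total.

Now suppose that consecutive parts $X$ and $Y$ are merged.
Consider a signature for the new division.
In any selection with this signature, a prefix of the positions assigned to $X\cup Y$ lies in $X$, and the rest lie in $Y$.
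There are at most $s+1$ choices for this prefix.
We evaluate those that give a signature for the old division, and keep the heaviest result.
This computes the new table.

After $O(nK)$ merges there is only one part.
The table then holds a heaviest selection of every nonempty type, from which we obtain an optimal schedule.
\end{proof}

Together with Theorem~\ref{thm:general}, this gives the dichotomy.

\begin{corollary}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$, and let $\Pi$ be a set of permutations.
Weighted throughput maximization on the instances that avoid every member of $\Pi$ is FPT in $K+m$ if and only if $\Pi\ne\emptyset$.
\end{corollary}

\section{Tight bounds for laminar intervals}\label{sec:laminar}
We now turn to laminar windows.
Our reduction rests on the following lemma.
It can be derived from the Gale--Ryser theorem \cite{Gale,Ryser}, but a direct proof is short.

\begin{lemma}[Quadratic weights]\label{lem:square}
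Let $S$ be a set of slots, where slot $t$ has residual capacity $c_t\in\{0,\dots,m\}$.
Let $y_h=|\{t\in S:c_t\ge h\}|$.
Suppose that for each $p\in\{1,\dots,|S|\}$ there are $m$ jobs with processing time $p$ and weight $p^2$ whose windows contain $S$.
The maximum weight of these jobs that can be completed in $S$ is $\sum_{h=1}^m y_h^2$.
\end{lemma}
\begin{proof}
Consider a schedule of these jobs.
A completed job $j$ belongs to $A(s)\cap A(t)$ for exactly $p_j^2$ ordered pairs $(s,t)\in S\times S$.
The weight of the schedule is therefore
\[
\sum_{s,t\in S}|A(s)\cap A(t)|\le\sum_{s,t\in S}\min\{c_s,c_t\}=\sum_{h=1}^m y_h^2 .
\]
To attain this bound, for each $h$ with $y_h>0$ run one job of processing time $y_h$ in the slots with $c_t\ge h$.
\end{proof}

For two slots with residual capacities $c$ and $c'$, the maximum is $2c+2c'-|c-c'|$.
Each of the first two terms depends on one slot only and can be cancelled by the weight of a local job.
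What remains is a penalty for $c\ne c'$.
We extend this test to many variables and to values that are spread over several slots.

A \emph{constraint satisfaction problem} (CSP) has variables $1,\dots,v$, a domain $D$, and a set of constraints.
A constraint $C$ has a nonempty set $V_C$ of variables and a nonempty list $R_C$ of allowed assignments $\tau\colon V_C\to D$.
The CSP is \emph{satisfiable} if we can choose one $\tau_C\in R_C$ for every $C$ so that the choices agree on common variables.
We write
\[
\ell=\sum_C|V_C|,\qquad \rho=\sum_C|R_C| .
\]

\begin{lemma}[Reduction]\label{lem:reduction}
There is an absolute constant $\kappa\ge1$ with the following property.
Suppose that we are given a CSP and positive integers $a,b,K,m$ with
\[
|D|\le\binom{a+b}{b},\qquad K\ge a\ell,\qquad m\ge bv+2 .
\]
In $O((\rho Km)^\kappa)$ time, we can construct a laminar instance with budget $K$ and capacity $m$, and a number $Z$, such that the optimum is at least $Z$ if and only if the CSP is satisfiable.
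Both $L$ and the time horizon of the instance are $O((\rho Km)^\kappa)$.
\end{lemma}
\begin{proof}
\emph{Values.}
There are $\binom{a+b}{b}$ integer vectors $z$ with $a\ge z_1\ge\dots\ge z_b\ge0$.
Identify the at most $\rho\ell$ values that occur in the lists with distinct such vectors, taken in lexicographic order.
We represent the value $z$ of variable $x$ by $a$ slots with residual capacities
\[
c(x,z,i)=(x-1)b+|\{h:z_h\ge i\}|,\qquad i=1,\dots,a .
\]
These numbers lie between $(x-1)b$ and $xb$.
For $h\in\{1,\dots,b\}$, exactly $z_h$ of them are at least $(x-1)b+h$.

\emph{Slots.}
For each constraint $C$ and each $\tau\in R_C$, create a block $I(C,\tau)$ of $a|V_C|$ consecutive slots.
It has one slot $t$ for each $x\in V_C$ and $i\in\{1,\dots,a\}$, and we put $c_t=c(x,\tau(x),i)\le m-2$.
Place the blocks of $C$ next to each other, and call their union $I(C)$.
Place the intervals $I(C)$ next to each other, and call their union $I$.

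\emph{Jobs.}
Let $g_x$ be the number of constraints that contain $x$, and let $o_x=a\sum_{x'>x}g_{x'}$.
Let $U=K^2+1$ and
\[
e(C,\tau)=U\sum_{t\in I(C,\tau)}(m-2-c_t)+\sum_{x\in V_C}\sum_{h=1}^b\bigl(2o_x\,\tau(x)_h+g_x\,\tau(x)_h^2\bigr).
\]
There are four kinds of jobs.
\begin{itemize}
\item For each $p\in\{1,\dots,a\ell\}$, there are $m$ \emph{test jobs} with window $I$, processing time $p$ and weight $p^2$.
\item For each slot $t\in I$, there are $m-2-c_t$ \emph{fillers} with window $\{t\}$, processing time $1$ and weight $U$.
\item For each block, there is a \emph{selector} with window $I(C,\tau)$, processing time $a|V_C|$ and weight $M-e(C,\tau)$.
Here $M$ is $1+\sum_{C,\tau}e(C,\tau)$ plus the total weight of all test jobs and fillers.
\item For each constraint, there is a \emph{guard} with window $I(C)$ and processing time $a|V_C|$.
If $K>a\ell$, one more guard has processing time $K-a\ell$ and a window of that length disjoint from $I$.
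The weight of a guard is one more than the total weight of the jobs of the other three kinds.
\end{itemize}
The windows are laminar.
The construction time, the number of jobs and all numbers in the instance are polynomial in $\rho Km$.

\emph{Structure of an optimal schedule.}
For any choice of assignments $\tau_C\in R_C$, we can complete all guards and the selectors of the blocks $I(C,\tau_C)$ with exactly $K$ active slots.
So an optimal schedule completes all guards.
The guards have disjoint windows, and their processing times add up to $K$.
Hence $I(C)$ contains exactly $a|V_C|$ active slots, and its guard runs in all of them.

A selector needs its whole block, so at most one selector per constraint is completed.
Let $q$ be the number of constraints.
Any $q$ selectors weigh at least $qM-\sum_{C,\tau}e(C,\tau)$.
This exceeds $(q-1)M$ plus the total weight of all test jobs and fillers.
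An optimal schedule therefore completes exactly one selector for each $C$, say the one of $I(C,\tau_C)$.
The active slots in $I$ are exactly the slots of these blocks.

Suppose that a filler of an active slot $t$ is not completed.
Then $t$ is full, since otherwise we could add the filler.
Apart from test jobs, $t$ processes one guard, one selector and fewer than $m-2$ fillers, so it processes a test job.
Removing this test job from the schedule and adding the filler increases the weight, which is a contradiction.
Thus all fillers of the active slots are completed, and each active slot $t\in I$ has residual capacity $c_t$ for the test jobs.
Conversely, every choice of the $\tau_C$ gives schedules of this form.

\emph{The optimal weight.}
Fix the choices $\tau_C$.
For $h\in\{1,\dots,b\}$, we count the active slots in $I$ with $c_t\ge(x-1)b+h$.
All $o_x$ active slots of the variables $x'>x$ are counted, and no slot of a variable $x'<x$ is counted.
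Each constraint $C$ that contains $x$ contributes $\tau_C(x)_h$ slots of variable $x$.
By Lemma~\ref{lem:square}, the best weight of the test jobs is
\[
\sum_{x=1}^v\sum_{h=1}^b\Bigl(o_x+\sum_{C:\,x\in V_C}\tau_C(x)_h\Bigr)^2 .
\]
Let $Z$ be the total weight of the guards plus $qM+b\sum_x o_x^2$.
The first sum in $e(C,\tau_C)$ cancels the weight of the fillers.
The terms $2o_x\tau_C(x)_h$ cancel the mixed terms of the squares above.
To the remaining terms we apply the identity $g\sum_{i=1}^g\xi_i^2-(\sum_{i=1}^g\xi_i)^2=\sum_{i<j}(\xi_i-\xi_j)^2$.
The total weight becomes
\[
Z-\sum_{\{C,C'\}}\ \sum_{x\in V_C\cap V_{C'}}\|\tau_C(x)-\tau_{C'}(x)\|_2^2 ,
\]
where the outer sum is over unordered pairs of distinct constraints.
This is at least $Z$ exactly when the choices agree on all common variables.
\end{proof}

The choice of $a$ and $b$ decides which parameter pays for the size of the domain.
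The two extreme choices show that neither parameter can be dropped.

\begin{theorem}\label{thm:w1}
Weighted throughput maximization on laminar intervals is W[1]-hard parameterized by $K$, and W[1]-hard parameterized by $m$, even for unary input.
Under ETH, it cannot be solved in $f(m)\,L^{o(m)}$ time.
\end{theorem}
\begin{proof}
Write an instance of \textsc{Clique} as a CSP with $v=k$ variables and domain $V$.
For each pair of variables, one constraint lists the ordered pairs of adjacent vertices.
Then $\ell=k(k-1)$ and $\rho\le k^2N^2$.
Lemma~\ref{lem:reduction} with $(a,b)=(1,N)$ gives an instance with $K=k(k-1)$ and $m=kN+2$.
With $(a,b)=(N,1)$, it gives an instance with $m=k+2$ and $K=k(k-1)N$.
In both cases the reduction takes polynomial time and $L=N^{O(1)}$.
\end{proof}

We now bound the dependence on $B$.
In the second case above, each variable takes only one unit of capacity.
Combined with the usual grouping of Boolean variables, as in \cite{PW}, this gives a sharp exponent.

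\begin{theorem}\label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$ and $c\ge1$.
For every sufficiently large fixed $m$, laminar instances of capacity $m$ cannot be solved in $O(K^{(1-\varepsilon)m}L^c)$ time.
In particular, no algorithm solves all laminar instances in $O(B^{1-\varepsilon}L^c)$ time.
\end{theorem}
\begin{proof}
Choose $k$ such that $k$-SAT with $N$ variables cannot be decided in $O(2^{(1-\varepsilon/2)N})$ time.
Fix any $m\ge k+2$ that is large enough to satisfy
\begin{equation}\label{eq:large}
(1-\varepsilon)m+c\kappa(k+1)\le(1-2\varepsilon/3)(m-2),
\end{equation}
and let $v=m-2$.

Given a $k$-CNF formula, split its $N$ variables into $v$ groups of equal size, after adding fewer than $v$ dummy variables.
Each group becomes a CSP variable with domain $D=\{0,1\}^{N/v}$.
For each set of $k$ groups, create a constraint that lists the assignments satisfying all clauses whose variables lie in these groups.
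If a list is empty, the formula is unsatisfiable.
Otherwise the CSP is equivalent to the formula, since every clause is checked by some constraint.

Here $\ell=k\binom vk$ is a constant and $\rho=O(|D|^k)$.
Apply Lemma~\ref{lem:reduction} with $a=|D|$, $b=1$ and $K=a\ell$.
Then $K=O(|D|)$ and $L=O(|D|^{\kappa(k+1)})$.
By \eqref{eq:large}, an algorithm with the stated running time would decide the formula in time
\[
|D|^{(1-\varepsilon)m+c\kappa(k+1)}N^{O(1)}\le 2^{(1-2\varepsilon/3)N}N^{O(1)} .
\]
This contradicts the choice of $k$.
The last statement follows because $B=O(K^m)$ for fixed $m$.
\end{proof}

Theorem~\ref{thm:seth} leaves room for much faster algorithms when $K$ is comparable to $m$ or smaller than $m$.
To treat all such cases together, call an infinite sequence of pairs $(K,m)$ a \emph{staircase} if each pair arises from the previous one by increasing one coordinate by one.
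For example, a staircase may keep $K$ fixed, keep $m$ fixed, or satisfy $|K-m|\le1$.

\begin{theorem}\label{thm:eth}
Assume ETH.
There is a $\delta>0$ such that for every $c\ge1$ there is a $k_0$ with the following property.
For any staircase with $K,m\ge k_0$ throughout, no algorithm computes an optimal schedule in $O(B^\delta L^c)$ time for all laminar instances whose pair $(K,m)$ lies on the staircase.
\end{theorem}
\begin{proof}
Let $\delta=\eta/100$, where $\eta$ is the constant from ETH.
Given $c$, let $r\ge4$ be a large integer, and put $\lambda=2r2^r$ and $k_0=4\lambda$.
Suppose that the algorithm exists for some staircase.
We use it to decide a 3-CNF formula with $N$ clauses, where $N\ge\lambda$ is sufficiently large.

\emph{The CSP.}
Split the clauses into $r$ nonempty groups of size at most $\lceil N/r\rceil$.
The \emph{class} of a Boolean variable is the set of groups in which it occurs.
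Let $u=\lceil6N/\lambda\rceil$.
Split the variables of each class into bundles of size $u$, allowing one smaller bundle per class.
Each bundle becomes a CSP variable with domain $D=\{0,1\}^u$, where unused bits are set to zero.
Each group becomes a constraint on the bundles that occur in it, and lists the assignments that satisfy its clauses.
As before, we may assume that no list is empty.

If a bundle occurs in a group, then all of its Boolean variables occur in that group.
Hence $\rho\le r2^{3\lceil N/r\rceil}$.
The formula has at most $3N$ occurrences of Boolean variables, so the bundles of size $u$ contribute at most $3N/u\le\lambda/2$ to $\ell$.
The smaller bundles contribute at most $r2^r=\lambda/2$.
Therefore $v\le\ell\le\lambda$.

\emph{The parameters.}
Call a pair $(K,m)$ \emph{suitable} if $K,m\ge k_0$ and $42N\le\log B\le84N$.
One step of a staircase multiplies $B$ by at most $K+m\le B$, so it at most doubles $\log B$.
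For large $N$, the staircase therefore contains a suitable pair.

For a suitable pair, let $a=\lfloor K/\lambda\rfloor$ and $b=\lfloor(m-2)/\lambda\rfloor$.
Then $K\ge a\ell$ and $m\ge bv+2$.
Since $K,m\ge4\lambda$, we also have $a\ge K/(2\lambda)$ and $b\ge m/(2\lambda)$.
For reals $0<x\le y$, put $\varphi(x,y)=\varphi(y,x)=x\log(1+y/x)$.
This function is nondecreasing in both arguments and homogeneous of degree one.
For positive integers $x\le y$, the estimates $(1+y/x)^x\le\binom{x+y}{x}\le(\mathrm{e}(1+y/x))^x$ give $\varphi(x,y)\le\log\binom{x+y}{x}\le3\varphi(x,y)$.
Consequently,
\[
\log\binom{a+b}{b}\ge\varphi(a,b)\ge\frac{\varphi(K,m)}{2\lambda}\ge\frac{\log B}{6\lambda}\ge\frac{7N}{\lambda}\ge u .
\]
So Lemma~\ref{lem:reduction} applies to every suitable pair.

\emph{Deciding the formula.}
For every suitable pair, construct the instance and run the algorithm, stopping it when it exceeds its time bound.
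Accept if some run returns a feasible schedule whose weight reaches the threshold $Z$ of its instance.
An unsatisfiable formula is never accepted.
A satisfiable formula is accepted by the run for a pair on the staircase.

Every suitable pair satisfies $B\ge\binom{K+m}{k_0}\ge((K+m)/k_0)^{k_0}$.
As $k_0\ge84r$, this implies $K+m\le k_02^{N/r}$.
So there are $O(2^{2N/r})$ pairs to try, and each has $\rho Km=O(2^{5N/r})$.
The total time is $2^{(84\delta+O(c/r))N}$, where the constant hidden in the exponent is absolute.
For large enough $r$ this is $O(2^{\eta N})$, which contradicts ETH.
\end{proof}

Thus the dependence must be $m^{\Omega(K)}$ for large fixed $K$, and $2^{\Omega(K)}$ when $|K-m|\le1$.
Up to the constant in the exponent, the algorithm of \cite{AH} meets both bounds.

It remains to match Theorem~\ref{thm:seth}.
We recall the dynamic program of \cite[Section~4]{AH}.
A \emph{profile} is a vector $\mathbf h=(h_0,\dots,h_m)$ of nonnegative integers with $|\mathbf h|=\sum_c h_c\le K$, where $h_c$ counts the reserved slots with residual capacity $c$.
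There are $H=\binom{K+m+1}{m+1}\le(K+1)B$ profiles.
A \emph{table} assigns to each profile the best weight achieved with it, or $-\infty$.

The windows are processed from the inside out.
The table of a window starts with weight zero for each possible number of empty reserved slots outside its subwindows.
It is then combined with the tables of the maximal subwindows, and the jobs of the window are inserted.
At the end, the tables of the maximal windows are combined, and the largest entry is the optimum.
In total, the following two operations are applied $O(n)$ times.
\begin{itemize}
\item \emph{Combining} tables $F$ and $F'$ gives the table $\mathbf h\mapsto\max_{\mathbf h'+\mathbf h''=\mathbf h}(F[\mathbf h']+F'[\mathbf h''])$.
\item \emph{Inserting} job $j$ either leaves a profile unchanged, or adds weight $w_j$ and moves $a_c\le h_c$ slots from capacity $c$ to capacity $c-1$, for all $c\ge1$, where $\sum_c a_c=p_j$.
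The best weight is kept for each resulting profile.
\end{itemize}
We speed up the first operation with the sparse convolution algorithm of Bringmann, Fischer and Nakos \cite[Theorem~1]{BFN}.
Given nonempty sets $X,Y\subseteq\{0,\dots,R\}$, it computes the sumset $X+Y$ deterministically in $|X+Y|\cdot(\log R)^{O(1)}$ time.

\begin{theorem}\label{thm:alg}
Weighted throughput maximization on laminar intervals can be solved exactly in $B\cdot L^{O(1)}$ time.
\end{theorem}
\begin{proof}
It suffices to perform each operation in $H\cdot L^{O(1)}$ time.
Finite table entries are integers between $0$ and $nL$.

To combine two tables, encode a profile $\mathbf h$ with finite entry $w$ as the integer
\[
w(K+1)^{m+1}+\sum_{c=0}^m h_c(K+1)^c ,
\]
which has $L^{O(1)}$ bits.
Consider each pair $k',k''\ge0$ with $k'+k''\le K$.
Let $X$ encode the finite entries of the first table with $|\mathbf h|=k'$, and let $Y$ encode those of the second table with $|\mathbf h|=k''$.
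Skip the pair if one of the sets is empty.
Adding an element of $X$ to an element of $Y$ causes no carry in the lowest $m+1$ digits in base $K+1$.
So each sum encodes the combined profile and the combined weight, and $|X+Y|\le H(2nL+1)$.
We compute these $O(K^2)$ sumsets and keep the largest weight for each profile.

To insert a job, choose $a_1,\dots,a_m$ in $m$ rounds, in this order.
A state consists of the current profile and the number of units placed so far, and we keep the best weight for each state.
The rounds before round $c$ do not change $h_c$.
So the condition $a_c\le h_c$ can be checked in round $c$, and no slot receives two units of the job.
Each round has at most $H(K+1)$ states and at most $K+1$ choices per state.
After the last round, we add $w_j$ to the states with exactly $p_j$ units and take the maximum with the old table.

An optimal schedule is recovered by tracing the operations backwards.
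For a combination, this needs one scan over the profiles $\mathbf h'$.
\end{proof}

\section{Conclusion and Future Work}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, the fixed-parameter tractability of laminar intervals needs both the budget and the capacity as parameters, and it does not extend to general intervals.
It does extend to every family of windows that avoids a fixed pattern.
For laminar intervals and unary input, the optimal dependence on the parameters under SETH is $\binom{K+m}{m}$, in the sense that its exponent cannot be lowered.

Some gaps remain.
For weights given in binary, our bounds place the optimal exponent of $B$ only between $1$ and $2$.
For fixed $K$ and for $K$ close to $m$, we determine it only up to a constant factor.
Our reductions also rely on weights, and we do not know whether the laminar problem with unit weights is FPT in $K$.

\end{document}
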